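\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AG}{\mathbb{A}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\step}{\par\medskip\noindent$\bullet$ }

\title{Topological Separation and Do-Calculus\\
Beyond Countable Information Dependency Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do-calculus turns structural hypotheses into conditional independence
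statements. Heymann, De Lara and Chancelier reduced it to one rule, based on
topological separation, for solvable Witsenhausen models, which may contain
cycles. Their theorem requires all variables and noises to be countable. We
treat arbitrary standard Borel spaces and arbitrary measurable policies. We
prove that topological separation always implies conditional independence once
a hidden ordering of the conditioning agents is revealed. If $n$ of these agents
have no density, the conditional mutual information is therefore at most
$\log n!$, and we show that it can reach $\log (n/2)!$ for even~$n$. The ordering
is not needed when a relation between the two sides of the separation, the
exchange relation, has no cycle of length four or more. In particular, the rule
is exact when all conditioning agents but three have densities. The condition
is optimal: every exchange relation with such a cycle comes from a causal model
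in which independence fails.
\end{abstract}

\section{Introduction}

Predicting the effect of an intervention from observations requires knowing
which variables can be dropped from a conditional distribution. For acyclic
systems, d-separation answers this question and underlies Pearl's
do-calculus~\cite{Pearl}. For systems with feedback, the answer depends on the
sense in which the equations are well posed, and on the sets in which the
variables take their values.

Heymann, De Lara and Chancelier~\cite{HDC} study the question in Witsenhausen's
intrinsic model~\cite{W71}. There, a system is \emph{solvable} if its equations
have a unique solution for all policies compatible with the information of the
agents. Their main result \cite[Theorems~12 and~25]{HDC} derives conditional
independence, and a one-rule do-calculus, from \emph{topological separation}, a
condition which is equivalent to d-separation on directed graphs~\cite{DCH}.
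They assume that all sets are countable, and they expect the measurability
problems of the continuous case to be beyond repair \cite[\S3.2 and~\S5.4]{HDC}.

In this paper, we remove the countability assumption. Measurability turns out to
be automatic. There is, however, another obstruction: with continuous variables,
one side of the separation may learn the order in which the other side has made
the agents play. We show that a hidden ordering accounts for all the dependence,
and we determine which patterns of exchange between the sides allow it.

\paragraph{Related work and contributions.}

With cycles, d-separation can fail for continuous variables~\cite{Spirtes} and
for uniquely solvable discrete systems~\cite{Neal}. It is valid for discrete
systems that are uniquely solvable on ancestral sets, for linear systems with
suitable noise~\cite{FM,BFPM}, and for a class of stochastic differential
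equations with additive noise~\cite{BM}. The p-separation of~\cite{FGV} is sound
and complete for consistent models with finite-valued variables. On general
spaces, the available tool is the $\sigma$-separation of Forr\'e and
Mooij~\cite{FM,BFPM}. It requires less than solvability in Witsenhausen's sense,
but it never splits a cycle between the two sides of a separation. The
continuous counterexample of~\cite{Spirtes} is not solvable in Witsenhausen's
sense (it violates Lemma~\ref{lem:excl} below), so it leaves our question open.

We prove (i) Theorem~\ref{th:main}, which extends the do-calculus of~\cite{HDC}
to standard Borel spaces, and which allows split cycles without assuming
linearity, continuity or a joint density; (ii) Theorem~\ref{th:order}, which
gives what remains true with no condition on the cycles; and (iii)
Theorem~\ref{th:sharp}, which shows that the condition in~(i) is optimal and that
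the bound in~(ii) has the right order. We also point out that the contexts
in~\cite{HDC} must be restricted, even in the finite case
(Remark~\ref{rem:context}).

Several ingredients come from other fields. Solvable systems are studied in
physics under the name of process functions~\cite{BW,BCRWZ}.
Lemma~\ref{lem:excl} is their known pairwise exclusivity
property~\cite[Theorem~7]{DLBSKA}. It is akin to the condition of Szab\'o and
Welzl for unique sink orientations~\cite{SW}, and the ordering
in~\S\ref{sec:order} is the analogue of a shortest path to the sink. One step
in~\S\ref{sec:tree} is the two-agent case of an argument of Tselentis and
Baumeler~\cite{TB}. Lemma~\ref{lem:change} is a nonsequential version of the
change of measure behind Witsenhausen's static reduction~\cite{W88}. Fact~(F2)
below is a form of the rectangle property of communication protocols~\cite{KN}.
\medskip

The first half of the paper contains the definitions (Sect.~\ref{sec:def}) and
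the results, with examples (Sect.~\ref{sec:results}). The second half contains
the tools (Sect.~\ref{sec:tools}) and the proofs (Sect.~\ref{sec:proofs}).

\section{Definition of Borel Information Dependency Models}
\label{sec:def}

In~\S\ref{sec:model}, we state the model of~\cite{W71,HDC} on standard Borel
spaces. In~\S\ref{sec:sep}, we recall topological separation and define the
exchange relation.

\subsection{Borel W-models and solvability}
\label{sec:model}

Let $\AG$ be a finite set of \emph{agents}. Each $a\in\AG$ has a noise
space~$\Omega_a$, with a probability~$\PP_a$, and a decision space~$\UU_a$. All
these spaces are nonempty and standard Borel. We set $\Omega=\prod_a\Omega_a$,
$\PP=\bigotimes_a\PP_a$, $\UU=\prod_a\UU_a$ and $\HH=\Omega\times\UU$. A
subscript $B\subset\AG$ selects the coordinates in~$B$, and $\mathcal H_B$ is the
$\sigma$-field on~$\HH$ generated by $(\omega,u_B)$.

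\begin{definition}[Borel W-model]
A \emph{Borel W-model} gives each agent~$a$ an \emph{information
field}~$\mathcal I_a$, contained in the $\sigma$-field generated by
$(\omega_a,u)$. A \emph{policy} of~$a$ is an $\mathcal I_a$-measurable mapping
$\lambda_a:\HH\to\UU_a$, written $\lambda_a(\omega_a,u)$. The model is
\emph{solvable} if, for all policies and all $\omega\in\Omega$, the equations
\[
u_a=\lambda_a(\omega_a,u),\qquad a\in\AG,
\]
have exactly one solution, denoted by $U(\omega)$.
\end{definition}

We show in~\S\ref{sec:interventions} that $U$ is Borel. An agent \emph{observes}
a mapping on~$\HH$ if that mapping is among the generators of its information
field. In our counterexamples, a few agents observe no decision, and their
decisions select an order in which every other agent observes only its own noise
and earlier decisions. Such models are \emph{causal} in the sense of~\cite{W71},
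and they are solvable by successive substitution.

\subsection{Topological separation and the exchange relation}
\label{sec:sep}

Given a \emph{context} $H\subset\HH$, we write $c\to a$, and call $c$ a
\emph{parent} of~$a$, if the trace fields satisfy
$\mathcal I_a\cap H\not\subset\mathcal H_{\AG\setminus\{c\}}\cap H$. For
$W\subset\AG$, the conditional precedence of \cite[Definition~4]{HDC} relates $c$
to~$a$ exactly when $c\to a$ and $c\notin W$. The \emph{closure}~$\overline B$ is
the smallest superset of~$B$ that contains every parent outside~$W$ of each of
its elements.

\begin{definition}[Topological separation \cite{HDC}]
Let $Y,Z,W\subset\AG$ be pairwise disjoint. The sets $Y$ and $Z$ are
\emph{topologically separated} given $(W,H)$ if there is a splitting
$W=W_1\sqcup W_2$ for which the two \emph{sides}
\[
A_1=\overline{Y\cup W_1},\qquad A_2=\overline{Z\cup W_2}
\]
are disjoint.
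\end{definition}

By construction, $A_i\cap W=W_i$ and
\begin{equation}
\label{eq:parents}
\text{every parent of an agent of $A_i$ belongs to $A_i\cup W$.}
\end{equation}

Once the policies are fixed, we call an agent~$a$ \emph{dominated} if the laws of
$\lambda_a(\cdot,u)$ under~$\PP_a$, for $u\in\UU$, all have densities with
respect to one $\sigma$-finite measure~$\mu_a$. This holds if $\UU_a$ is
countable. It also holds if $\lambda_a=g(u)+\omega_a$ in~$\mathbb R^d$, where $g$
is Borel and $\omega_a$ has a Lebesgue density.

\begin{assumption}
\label{as}
The Borel W-model is solvable, and the policies are fixed. The set~$D$, possibly
empty, consists of dominated agents. The context is $H=\{u_{W\cap D}\in V\}$,
where $V$ is Borel and $\PP(U_{W\cap D}\in V)>0$. The sets $Y$ and $Z$ are
topologically separated given $(W,H)$, with sides $A_1$ and~$A_2$.
\end{assumption}

The choice $H=\HH$ is always allowed. We write $\PP_H$ for $\PP$ conditioned on
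$U_{W\cap D}\in V$, and we set $N=W\setminus D$ and $N_i=W_i\setminus D$.

\begin{remark}[Contexts]
\label{rem:context}
In a countable model, we can take $D=W$, so that $H$ is any event determined by
the conditioning variables. The theorem of~\cite{HDC} is stated for every
$H\subset\HH$, but it is false in that generality. If two agents $y,z$ observe no
decision and play independent fair bits, they are separated given
$(\emptyset,H)$ for $H=\{u_y=u_z\}$, yet they are dependent on~$H$. The reason is
that conditioning on~$H$ need not preserve the independence of the noises.
\end{remark}

\begin{definition}[Exchange relation]
Let $a\in N_i$ and $b\in N\setminus N_i$. We write $b\Rightarrow a$ if there is a
directed walk $b\to\cdots\to a$ whose intermediate agents, if any, all belong to
$A_i\setminus D$. A \emph{long cycle} is a cycle
$a_1\Rightarrow\cdots\Rightarrow a_m\Rightarrow a_1$ through $m\ge4$ distinct
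agents.
\end{definition}

The relation $\Rightarrow$ only links opposite sides, so its cycles have even
length. If there is no long cycle, each arrow inside a strongly connected
component lies on a cycle of length two. The component is then a tree whose edges
carry both directions, since an undirected cycle in it would be a long cycle.
The converse is clear. Hence long cycles can be detected in polynomial time.

\section{Topological separation, independence and do-calculus on Borel spaces}
\label{sec:results}

In~\S\ref{sec:positive}, we state two independence theorems.
In~\S\ref{sec:negative}, we show how far they can be pushed.

\subsection{Independence and do-calculus without countability}
\label{sec:positive}

\begin{theorem}[Do-calculus in Borel W-models]
\label{th:main}
Under Assumption~\ref{as}, suppose that the exchange relation has no long cycle.
Then $U_{A_1}\indep U_{A_2}\mid U_W$ under~$\PP_H$. In particular,
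\[
\PP_H\bigl(U_Y\in\cdot\mid U_W,U_{\overline Z}\bigr)
=\PP_H\bigl(U_Y\in\cdot\mid U_W\bigr)\quad\text{almost surely.}
\]
\end{theorem}

\begin{corollary}
\label{cor}
Under Assumption~\ref{as}, the conclusion of Theorem~\ref{th:main} holds in each
of the following cases.
\begin{enumerate}
\item[(i)] One of $N_1,N_2$ has at most one element, as happens whenever
$|W\setminus D|\le3$.
\item[(ii)] Every directed cycle of $\to$ that meets both sides contains an agent
of~$D$, conditioned on or not.
\end{enumerate}
\end{corollary}

\begin{proof}
A long cycle has at least two agents on each side, which gives~(i). It also
yields a closed walk of~$\to$ that avoids~$D$ and has an arrow between the sides.
That arrow lies on a directed cycle inside the walk, which gives~(ii).
\end{proof}

The countable theorem, for contexts as in Remark~\ref{rem:context}, is an
instance of the case $N=\emptyset$. For comparison, $\sigma$-separation asks
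that no cycle meet both sides, which is case~(ii) with $D=\emptyset$.

\begin{example}[A split cycle with real decisions]
This is a real-valued variant of \cite[Example~13]{HDC}; see also~\cite{BCRWZ}.
Let $W=\mathbb Z/3\mathbb Z$. Call $k\in W$ active at~$u$ if
$u_{k+1}>0\ge u_{k+2}$. Agent~$k$ observes its noise and a number equal to
$u_{k+1}$ if $k$ is active, and to~$0$ otherwise. Agent~$0$ also observes~$u_y$,
agents $1$ and~$2$ also observe~$u_z$, and $y,z$ observe only their noises.

At most one agent is active at any~$u$. Let $d$ be the decisions taken when all
three observed numbers are~$0$. An agent is active at a solution if and only if
it is active at~$d$, and the unique solution is obtained from~$d$ by updating
that agent, if there is one. So the model is solvable.
Corollary~\ref{cor}(i) gives $U_y\indep U_z\mid U_W$ for all policies and all
noise laws, although $y$ and $z$ are not $\sigma$-separated.
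\end{example}

The next result makes no assumption on the cycles. We denote conditional mutual
information by~$\mathbf I$.

\begin{theorem}[Independence given a hidden ordering]
\label{th:order}
Under Assumption~\ref{as}, there is a random variable~$\Sigma$, with values in
the total orderings of~$N$, such that
\[
U_{A_1}\indep U_{A_2}\mid (U_W,\Sigma)\quad\text{under }\PP_H .
\]
Consequently, $\mathbf I(U_Y;U_Z\mid U_W)\le\log(|N|!)$ under~$\PP_H$.
\end{theorem}

\subsection{Long cycles do matter}
\label{sec:negative}

Four conditioning agents are enough to break the rule, even with Gaussian noises
and piecewise affine policies.

\begin{example}[A causal Gaussian counterexample]
\label{ex:gauss}
Agent~$y$ plays a fair bit~$\varepsilon$. Agent~$z$ plays $(\beta,\gamma)$, where
$\beta$ is uniform on $\{1,2\}$ and $\gamma$ is an independent standard normal
variable. Let $W=\{a,b,a',b'\}$, let $\omega_a,\omega_{a'}$ be standard normal,
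and consider
\begin{align*}
u_a&=(1-\varepsilon)\,\omega_a+\varepsilon\,u_{b'}, & u_b&=\beta u_a+\gamma,\\
u_{a'}&=\varepsilon\,\omega_{a'}+(1-\varepsilon)\,u_b, &
u_{b'}&=(u_{a'}-\gamma)/\beta .
\end{align*}
Each agent of~$W$ observes the right-hand side of its equation. The model is
causal: the order is $a,b,a',b'$ if $\varepsilon=0$, and $a',b',a,b$ if
$\varepsilon=1$. The agents $y$ and $z$ are topologically separated, with sides
$\{y,a,a'\}$ and $\{z,b,b'\}$.

In both cases $U_a=U_{b'}$ and $U_b=U_{a'}$. Let $\varphi$ be the standard normal
density. Given $(\varepsilon,\beta)$, the density of $(U_a,U_b)$ at $(s,t)$ is
\[
\varphi(s)\,\varphi(t-\beta s)\ \text{ if }\varepsilon=0,\qquad
\beta\,\varphi(t)\,\varphi(t-\beta s)\ \text{ if }\varepsilon=1 .
\]
The odds ratio of $\varepsilon$ and $\beta$ given~$U_W$ is therefore~$2$, and
$U_y,U_z$ are dependent given~$U_W$. The factor~$\beta$ is a Jacobian, as in the
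Borel--Kolmogorov paradox.
\end{example}

The dependence can be total, and any long cycle can carry it.

\begin{theorem}[Optimality]
\label{th:sharp}
In both statements below, the model is a causal Borel W-model that satisfies
Assumption~\ref{as} with $Y=\{y\}$, $Z=\{z\}$ and $H=\HH$. Moreover, $U_y$ is
independent of~$U_W$, and is almost surely a function of $(U_z,U_W)$.
\begin{enumerate}
\item[(i)] For every $k\ge2$, there is such a model with $|W|=2k$, $D=\emptyset$
and $U_y$ uniform on $k!$ values. Thus $\mathbf I(U_y;U_z\mid U_W)=\log(k!)$.
\item[(ii)] Let $N_1,N_2$ be disjoint finite sets, and let
$\Gamma\subset(N_1\times N_2)\cup(N_2\times N_1)$ have a long cycle. There is
such a model whose exchange relation is~$\Gamma$ and in which $U_y$ is a fair
bit.
\end{enumerate}
\end{theorem}

By Theorems~\ref{th:main} and~\ref{th:sharp}, \emph{an exchange relation
guarantees conditional independence in all solvable Borel W-models if and only if
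it has no long cycle}. By Theorems~\ref{th:order} and~\ref{th:sharp}, the largest
conditional mutual information across a topological separation with $|N|\le n$
is of order $n\log n$.

\section{Tools on solvability and conditional independence}
\label{sec:tools}

In~\S\ref{sec:interventions}, we draw the consequences of solvability for
interventions. In~\S\ref{sec:decoupling}, we list operations that preserve
conditional independence.

\subsection{Solution maps under intervention}
\label{sec:interventions}

We work under Assumption~\ref{as}. Let $J\subset\AG$ and $t\in\UU_J$. Constant
mappings are policies, so there is a unique $u=M^J(\omega,t)$ such that $u_J=t$
and $u_a=\lambda_a(\omega_a,u)$ for all $a\notin J$. The mapping~$M^J$ does not
depend on~$\omega_J$. It is Borel, because a mapping between standard Borel
spaces with a Borel graph is Borel \cite[Theorem~14.12]{Kechris}. In particular,
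$U=M^\emptyset$ is Borel. We set
\[
\phi^J_a(\omega,t)=\lambda_a\bigl(\omega_a,M^J(\omega,t)\bigr).
\]
For $K\subset J$, $r\in\UU_{J\setminus K}$ and $x\in\UU_K$, uniqueness gives
\begin{equation}
\label{eq:elim}
x=\phi^J_K\bigl(\omega,(r,x)\bigr)
\iff M^J\bigl(\omega,(r,x)\bigr)=M^{J\setminus K}(\omega,r)
\iff x=M^{J\setminus K}_K(\omega,r).
\end{equation}

\begin{lemma}[Exclusivity]
\label{lem:excl}
For every $\omega$ and all $t\ne t'$ in~$\UU_J$, some $a\in J$ satisfies
$t_a\ne t'_a$ and $\phi^J_a(\omega,t)=\phi^J_a(\omega,t')$. In particular, for
$a\in J$, $\phi^J_a$ does not depend on~$t_a$.
\end{lemma}

\begin{proof}
Otherwise, for each $a\in J$, there is a Borel mapping $g_a:\UU_a\to\UU_a$ that
sends $\phi^J_a(\omega,t)$ to~$t_a$ and $\phi^J_a(\omega,t')$ to~$t'_a$. Replace
$\lambda_a$ by the policy $g_a\circ\lambda_a$ for $a\in J$. Then $M^J(\omega,t)$
and $M^J(\omega,t')$ are two distinct solutions, contrary to solvability.
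\end{proof}

\begin{lemma}[Locality]
\label{lem:local}
Let $J\supset W\cap D$ and $a\in\AG$. Let $C$ be the set of agents~$c$ for which
there is a directed walk $c\to\cdots\to a$ with no intermediate agent in~$J$.
When $t_{W\cap D}\in V$, the mapping
$\lambda_a(\cdot,M^J(\omega,t)):\Omega_a\to\UU_a$ is determined by
$(\omega_{C\setminus J},t_{C\cap J},t_{W\cap D})$.
\end{lemma}

\begin{proof}
If $d$ is not a parent of~$c$, changing $u_d$ alone, within~$H$, does not
change~$\lambda_c$. Changing a coordinate outside $W\cap D$ never leads out
of~$H$. Changing one coordinate at a time, we get
\begin{equation}
\label{eq:local}
\lambda_c(\cdot,u)=\lambda_c(\cdot,u')\ \text{ if
$u_{W\cap D}=u'_{W\cap D}\in V$ and $u,u'$ agree on the parents of $c$.}
\end{equation}
Now let $(\omega,t)$ and $(\omega',t')$ agree on the listed coordinates, and set
$u=M^J(\omega,t)$, $u'=M^J(\omega',t')$. Let $u''$ equal $u'$ on $C\setminus J$
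and $u$ elsewhere, so that $u''_C=u'_C$. All parents of agents of $C\setminus J$
lie in~$C$. By~\eqref{eq:local}, $u''_c=\lambda_c(\omega_c,u'')$ for
$c\in C\setminus J$. Thus $u$ and $u''$ solve the equations of $C\setminus J$ and
agree outside this set, so they are equal. Hence $u_C=u'_C$. Since $C$ contains
the parents of~$a$, we conclude with~\eqref{eq:local}.
\end{proof}

\subsection{Mappings that preserve independence}
\label{sec:decoupling}

All spaces being standard Borel, $\xi_1\indep\xi_2\mid X$ means that the regular
conditional law of $\xi=(\xi_1,\xi_2)$ given~$X$ is almost surely a product. We
call a Borel mapping~$R$ on $\Xi_1\times\Xi_2$ \emph{decoupling} if
$\xi_1\indep\xi_2\mid R(\xi)$ under every product probability. We use two
elementary facts.

\begin{itemize}
\item[(F1)] If $\xi_1\indep\xi_2\mid X$ under some probability, the same holds
under any probability with a density $\rho_1(\xi_1,X)\rho_2(\xi_2,X)$ relative to
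it. Indeed, each conditional law is multiplied by $\rho_1\rho_2$ and normalized.
\item[(F2)] A Borel function of $\xi_1$ alone, or of $\xi_2$ alone, is
decoupling. If $R$ is decoupling, $S$ is Borel and every $S(r,\cdot)$ is
decoupling, then $\xi\mapsto(R(\xi),S(R(\xi),\xi))$ is decoupling. Indeed,
conditioning on $R=r$ leaves a product law, which we then condition on
$S(r,\xi)$.
\end{itemize}

We will evaluate densities at points that depend on their parameter, so we need a
canonical version of them. On each standard Borel space, fix a refining sequence
of finite partitions that generates the $\sigma$-field, and let $\Delta_n(s)$ be
the cell of~$s$ in the $n$th partition. For finite measures $\nu\ll\mu$, set
\[
\partial(\nu,\mu)(s)=\lim_n\ \nu(\Delta_n(s))/\mu(\Delta_n(s))
\]
when this limit is defined and finite, and $\partial(\nu,\mu)(s)=0$ otherwise. By
martingale convergence, this is a version of $d\nu/d\mu$. It is jointly Borel in
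$s$ and in a parameter when $\nu$ and $\mu$ are Borel kernels.

\begin{lemma}
\label{lem:star}
Let $f:\Xi_1\times\mathbb L\to\mathbb X$ and $g:\Xi_2\times\mathbb X\to\mathbb L$
be Borel. Suppose that, for every~$\xi$, the value $S(\xi)=f(\xi_1,g(\xi_2,s))$
does not depend on $s\in\mathbb X$. Set $L(\xi)=g(\xi_2,S(\xi))$. Then $(S,L)$ is
decoupling.
\end{lemma}

\begin{proof}
Fix a probability $\pi_1\otimes\pi_2$ and a Borel set $E\subset\Xi_1$. For
$\ell\in\mathbb L$, let $\mu_\ell$ and $\nu_\ell$ be the images under
$f(\cdot,\ell)$ of $\pi_1$ and of its restriction to~$E$. Set
$\kappa(\ell,s)=\partial(\nu_\ell,\mu_\ell)(s)$. Fix $s^0\in\mathbb X$ and let
$L^0=g(\xi_2,s^0)$. Since $S=f(\xi_1,L^0)$, Fubini's theorem shows that the
conditional probability of $\{\xi_1\in E\}$ given $(\xi_2,S)$ is $\kappa(L^0,S)$.
By assumption, $f(\cdot,L^0)$ and $f(\cdot,L)$ are the same mapping, so
$\kappa(L^0,S)=\kappa(L,S)$. As $L$ is a function of $(\xi_2,S)$, the conditional
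probability of $\{\xi_1\in E\}$ given $(\xi_2,S,L)$ is a function of $(S,L)$.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

In~\S\ref{sec:factor}, we remove the dominated agents. We then prove
Theorem~\ref{th:order} in~\S\ref{sec:order}, Theorem~\ref{th:main}
in~\S\ref{sec:tree} and Theorem~\ref{th:sharp} in~\S\ref{sec:sharp}. In a formula
about an agent~$a$, the index~$i$ denotes the side of~$a$, and $j$ the other
side.

\subsection{Topological separation implies a factorized density}
\label{sec:factor}

Agents of~$D$ outside $A_1\cup A_2$ affect neither $H$, nor~$N$,
nor~$\Rightarrow$. We may thus assume that $D\subset A_1\cup A_2$. We may also
replace each~$\mu_a$ by an equivalent probability. For $a\in D$, let
$\Lambda_a(u)$ be the law of $\lambda_a(\cdot,u)$, and set
\[
p_a(u)=\partial\bigl(\Lambda_a(u),\mu_a\bigr)(u_a).
\]
This number is determined by $u_a$ and by the mapping $\lambda_a(\cdot,u)$. The
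next formula contains no Jacobian, in spite of the cycles.

\begin{lemma}
\label{lem:change}
For every $J\subset D$ and every Borel function $F\ge0$ on
$\Omega_{\AG\setminus D}\times\UU$,
\[
\EE\,F(\omega_{\AG\setminus D},U)=\int_{\UU_J}
\EE\Bigl[F\bigl(\omega_{\AG\setminus D},M^J(\omega,t)\bigr)
\prod_{a\in J}p_a\bigl(M^J(\omega,t)\bigr)\Bigr]\bigotimes_{a\in J}\mu_a(dt_a).
\]
\end{lemma}

\begin{proof}
The case $J=\emptyset$ is trivial. We pass from $J$ to $J\cup\{a\}$, where
$a\in D\setminus J$. Fix $t$ and all noises except~$\omega_a$, and set
$u(s)=M^{J\cup\{a\}}(\omega,(t,s))$, which does not involve~$\omega_a$. By
Lemma~\ref{lem:excl}, the mapping $\ell=\lambda_a(\cdot,u(s))$ is the same for
all $s\in\UU_a$. The law of $\ell(\omega_a)$ is therefore
$p_a(u(s))\,\mu_a(ds)$. By~\eqref{eq:elim}, $M^J(\omega,t)=u(\ell(\omega_a))$.
The integrand involves $\omega_a$ only through $M^J(\omega,t)$, so integrating
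over~$\omega_a$ gives the formula for $J\cup\{a\}$.
\end{proof}

We group the coordinates as
\[
\xi_i=\bigl(\omega_{A_i\setminus D},\,u_{(A_i\cap D)\setminus W}\bigr),\qquad
v=u_{W\cap D}\in V,\qquad x=u_N .
\]
Apply Lemma~\ref{lem:local} with $J=D\cup W$ and $a\in A_i$.
By~\eqref{eq:parents}, $C\subset A_i\cup W$. Hence the following quantities are
functions of $(\xi_i,v,x)$:
\[
M^J_a\ \ (a\in A_i),\qquad \phi_a:=\phi^J_a\ \ (a\in N_i),\qquad
p_a(M^J)\ \ (a\in A_i\cap D).
\]
They are Borel, as one sees by freezing the other arguments.
By~\eqref{eq:elim}, the system
\begin{equation}
\label{eq:system}
x_a=\phi_a(\xi_i,v,x),\qquad a\in N,
\end{equation}
has the unique solution $X(\xi,v)=M^D_N(\omega,u_D)$, and at this solution
$M^J=M^D$.

Now evaluate $\xi$ and $v$ at $u=U(\omega)$. Then $U_W=(v,X)$, and $U_{A_i}$ is a
function of $(\xi_i,U_W)$. Let $\QQ$ be the product of the $\PP_a$ and the
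$\mu_a$ over the coordinates of $(\xi_1,\xi_2,v)$, conditioned on $v\in V$. Under
$\QQ$, the variables $\xi_1,\xi_2,v$ are independent. By Lemma~\ref{lem:change}
with $J=D$, the event $v\in V$ has positive mass, and the law of
$(\xi_1,\xi_2,v)$ under~$\PP_H$ has a density of the form
\[
\rho_1(\xi_1,v,X)\,\rho_2(\xi_2,v,X)
\]
with respect to~$\QQ$.

By (F1), it suffices to prove the conditional independence of $\xi_1$ and~$\xi_2$
under~$\QQ$, where we can condition on~$v$ first. So Theorem~\ref{th:main}
follows if $X(\cdot,v)$ is decoupling for each $v\in V$. The independence in
Theorem~\ref{th:order} follows if $(X,\Sigma)(\cdot,v)$ is decoupling for each
$v\in V$, for some Borel $\Sigma(\xi,v)$. From now on, we fix $v$ and omit it.

\subsection{Solvability implies independence given an ordering}
\label{sec:order}

Fix $x^0\in\UU_N$. For $K\subset N$, let $x[K]$ be the point equal to $x$ on~$K$
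and to $x^0$ elsewhere. For an ordering~$\sigma$, let $K^\sigma_a$ be the set of
agents that come before~$a$.

\begin{proof}[Proof of Theorem~\ref{th:order}]
\leavevmode
\step First, we define $\Sigma$. Say that $a\in N\setminus K$ is \emph{ready
after~$K$} at $(\xi_i,x)$ if $\phi_a(\xi_i,x[K])=x_a$. If $x=X(\xi)$ and
$K\ne N$, then some agent is ready after~$K$. Indeed, if $x[K]=x$, every agent
outside~$K$ is ready. If $x[K]\ne x$, Lemma~\ref{lem:excl} gives an agent~$a$ at
which these two points differ, hence outside~$K$, such that
$\phi_a(\xi_i,x[K])=\phi_a(\xi_i,x)=x_a$.

Number the agents of~$N$. Starting from $K=\emptyset$, repeatedly append to~$K$
the ready agent with the smallest number. This defines an ordering~$\Sigma$,
which is a Borel function of $(\xi,v)$.

\step Second, we describe the event $\{\Sigma=\sigma\}$. Define $X^\sigma(\xi)$
recursively along~$\sigma$ by
\[
X^\sigma_a=\phi_a\bigl(\xi_i,X^\sigma[K^\sigma_a]\bigr).
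\]
Each coordinate is a function of the earlier ones and of a single~$\xi_i$, so
$X^\sigma$ is decoupling by~(F2). Let $G^\sigma_i$ be the Borel set of pairs
$(\xi_i,x)$ at which every $a\in N_i$ satisfies the following conditions:
\begin{itemize}
\item[--] $\phi_a(\xi_i,x)=x_a$, and $a$ is ready after $K^\sigma_a$;
\item[--] $a$ is not ready after $K^\sigma_b$, for any $b\in K^\sigma_a$ whose
number exceeds that of~$a$.
\end{itemize}
If $\Sigma=\sigma$, then $(\xi_i,X)\in G^\sigma_i$ for $i=1,2$, and $X=X^\sigma$
by induction along~$\sigma$. Conversely, if $(\xi_i,X^\sigma)\in G^\sigma_i$ for
$i=1,2$, then $X^\sigma$ solves~\eqref{eq:system}. Hence $X^\sigma=X$, and the
procedure above returns~$\sigma$. Thus
\[
\{\Sigma=\sigma\}=\{(\xi_1,X^\sigma)\in G^\sigma_1\}\cap
\{(\xi_2,X^\sigma)\in G^\sigma_2\},
\]
and $X=X^\sigma$ on this event.

\step Third, we conclude. By (F1), $\xi_1\indep\xi_2\mid X$ under any product
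probability conditioned on an event $\{\Sigma=\sigma\}$ of positive mass. This
says that $(X,\Sigma)$ is decoupling. Finally, the chain rule for mutual
information~\cite{Gray} gives
\[
\mathbf I(U_Y;U_Z\mid U_W)\le\mathbf I(U_Y;\Sigma\mid U_W)
+\mathbf I(U_Y;U_Z\mid U_W,\Sigma)\le\log(|N|!)+0 .\qedhere
\]
\end{proof}

\subsection{The absence of long cycles implies the do-calculus}
\label{sec:tree}

The ordering~$\Sigma$ is in general not a function of the observed decisions. To
avoid it, we group the agents into stars, each handled by Lemma~\ref{lem:star},
and we show that the stars can be ordered from the observed decisions alone.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We must show that $X$ is decoupling.

\step First, we reduce to one strongly connected component of~$\Rightarrow$.
Order the components so that arrows between them go forward. Let $T$ be one of
them and $K$ the union of the earlier ones. Set $J=D\cup K\cup T$, and fix
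$u_K=r$.

Let $a\in T\cap N_i$, and consider a walk $c\to\cdots\to a$ with no intermediate
agent in~$J$. All its intermediate agents lie in $A_i\setminus D$. Otherwise the
last one outside~$A_i$, say~$b$, would belong to~$N_j$ by~\eqref{eq:parents}.
Then $b\Rightarrow a$, so that $b\in K\cup T\subset J$, a contradiction. For the
same reason, either $c\in A_i\cup(W\cap D)$, or $c\Rightarrow a$ and
$c\in K\cup T$. By Lemma~\ref{lem:local}, $\phi^J_a$ is thus a function
$\psi_a(\xi_i,x)$ of $\xi_i$ and $x\in\UU_T$. By~\eqref{eq:elim}, the system
\begin{equation}
\label{eq:tree}
x_a=\psi_a(\xi_i,x),\qquad a\in T,
\end{equation}
has a unique solution $x^*(\xi)$, which is Borel in $(r,\xi)$ and equals
$X_T(\xi)$ when $r=X_K(\xi)$. By (F2) and induction on the components, it
suffices to prove that $x^*$ is decoupling for each fixed~$r$.

\step Second, we cut $T$ into stars. Recall that $T$ is a tree whose edges carry
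both directions. Suppose that $\psi_a$ depends on~$x_c$. Then $c\ne a$ by
Lemma~\ref{lem:excl}, and there is a walk from $c$ to~$a$ as above. If $c$ is on
the other side, it is a neighbor of~$a$. If $c$ is on the same side, every
neighbor~$b$ of~$c$ satisfies $b\Rightarrow a$, by concatenation of walks. Two
vertices of a tree have at most one common neighbor, so $c$ is then a leaf. We
have shown that
\begin{equation}
\label{eq:near}
\text{$\psi_a$ involves only the neighbors of $a$ and the leaves at distance two
from $a$.}
\end{equation}

Let $T^\circ$ be the set of vertices that are not leaves if $|T|\ge3$, and a
single vertex of~$T$ if $|T|\le2$. For $a\in T^\circ$, let $L_a$ be the set,
possibly empty, of its neighbors outside~$T^\circ$. The stars $\{a\}\cup L_a$
partition~$T$. By~\eqref{eq:near}, the equations~\eqref{eq:tree} of the agents
of~$L_a$ involve only $\xi_j$, $x_a$ and~$x_{L_a}$. By~\eqref{eq:elim}, they are
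equivalent to
\[
x_{L_a}=g_a(\xi_j,x_a)
\]
for a Borel mapping~$g_a$.

The equation of $a\in T^\circ$ involves $\xi_i$, $x_{L_a}$ and the pairs
$(x_b,x_{L_b})$ for its neighbors $b\in T^\circ$. Each such~$L_b$ is on the side
of~$a$. Substituting $x_{L_b}=g_b(\xi_i,x_b)$ therefore turns $\psi_a$ into a
Borel function $f_a(\xi_i,x_{L_a},q)$ of $q=x_{T^\circ}$, which involves $q_b$
only for neighbors~$b$ of~$a$. By~\eqref{eq:elim}, the function
\[
h_a(\xi,q)=f_a\bigl(\xi_i,g_a(\xi_j,q_a),q\bigr)
\]
is $\phi_a^{D\cup K\cup T^\circ}$. So Lemma~\ref{lem:excl} applies to the family
$(h_a)_{a\in T^\circ}$. In particular $h_a$ does not depend on~$q_a$, that is,
\begin{equation}
\label{eq:star}
h_a(\xi,q)=f_a\bigl(\xi_i,g_a(\xi_j,s),q\bigr)\qquad\text{for all }s\in\UU_a .
\end{equation}

\step Third, we play the stars one after the other. For an ordering~$\sigma$
of~$T^\circ$, define $x^\sigma(\xi)\in\UU_T$ recursively by
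\[
x^\sigma_a=h_a\bigl(\xi,x^\sigma[K^\sigma_a]_{T^\circ}\bigr),\qquad
x^\sigma_{L_a}=g_a(\xi_j,x^\sigma_a).
\]
When the earlier stars are fixed, $(x^\sigma_a,x^\sigma_{L_a})$ is a decoupling
function of~$\xi$, by~\eqref{eq:star} and Lemma~\ref{lem:star}. By (F2),
$x^\sigma$ is decoupling.

\step Fourth, we show that, for each value $x$ of~$x^*$, there is one
ordering~$\sigma$ such that $x^\sigma=x$ on the whole fiber $\{x^*=x\}$. This
fiber is the rectangle $E_1(x)\times E_2(x)$, where
\[
E_i(x)=\{\xi_i:\ \psi_a(\xi_i,x)=x_a\text{ for all }a\in T\cap N_i\}.
\]
For $\xi$ in the fiber, we have $x_{L_a}=g_a(\xi_j,x_a)$ and
$h_a(\xi,x_{T^\circ})=x_a$. Moreover, \eqref{eq:star} with $s=x_a$ gives
\[
h_a(\xi,\cdot)=f_a(\xi_i,x_{L_a},\cdot),
\]
which does not involve~$\xi_j$. Say that $a$ \emph{listens to} a neighbor
$b\in T^\circ$ if this function depends on~$q_b$ for some $\xi_i\in E_i(x)$.

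Two neighbors $a,b$ cannot listen to each other. If they did, their two witnesses
would form a point~$\xi$ of the fiber, since it is a rectangle. The functions
$h_a(\xi,\cdot)$ and $h_b(\xi,\cdot)$ involve coordinates on opposite sides, which
can be chosen separately. We could therefore find $q,q'$ that differ exactly at
$a$ and~$b$, with $h_a(\xi,q)\ne h_a(\xi,q')$ and $h_b(\xi,q)\ne h_b(\xi,q')$.
This contradicts Lemma~\ref{lem:excl}.

Listening thus orients some edges of a tree, and so has no cycle. Choose $\sigma$
so that each agent comes after those it listens to. For $\xi$ in the fiber,
$h_a(\xi,\cdot)$ then depends only on the coordinates in~$K^\sigma_a$. Induction
along~$\sigma$ gives $x^\sigma(\xi)=x$.

\step Fifth, we put the orderings together. Fix a product probability~$\pi$, and
let $\pi_x$ be the conditional law of~$\xi$ given $x^*=x$. The event
\[
F_\sigma=\{x^\sigma=x^*\}=\{\xi_1\in E_1(x^\sigma)\}\cap\{\xi_2\in E_2(x^\sigma)\}
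\]
has the product form required in~(F1). When $\pi(F_\sigma)>0$, the third step and
(F1) give $\xi_1\indep\xi_2\mid x^*$ under $\pi(\cdot\mid F_\sigma)$. Hence, for
almost every~$x$, the law $\pi_x(\cdot\mid F_\sigma)$ is a product for each of the
finitely many $\sigma$ with $\pi_x(F_\sigma)>0$. For almost every~$x$, the law
$\pi_x$ is also carried by the fiber of~$x$. By the fourth step, we then have
$\pi_x(F_\sigma)=1$ for some~$\sigma$, so $\pi_x$ is a product.

Thus $x^*$ is decoupling, and $U_{A_1}\indep U_{A_2}\mid U_W$ under~$\PP_H$. The
do-calculus rule follows because $Y\subset A_1$ and $\overline Z\subset A_2$.
\end{proof}

\subsection{Long cycles allow total dependence}
\label{sec:sharp}

The idea is to replace the affine bijection of Example~\ref{ex:gauss} by a
singular one. Let $\mathbb S=\mathbb R/\mathbb Z$, and let
$\mathsf C\subset\mathbb S$ be the Cantor set, which has measure zero. Any two
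uncountable standard Borel spaces are Borel isomorphic
\cite[Theorem~15.6]{Kechris}. Hence there is a Borel involution~$\theta$
of~$\mathbb S$ that exchanges $\mathsf C$ and its complement.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\leavevmode
\step First, we prove (i). Let $W_1=\{a_1,\dots,a_k\}$ and
$W_2=\{b_1,\dots,b_k\}$. The agents $y$ and $z$ observe and play their own
noises. That of~$y$ is a uniform total order~$\prec$ on $\{1,\dots,k\}$. That
of~$z$ is a family $(\alpha_{lm})_{l\ne m}$ of independent uniform points
of~$\mathbb S$.

Agent~$a_l$ has a uniform noise $(\omega_{lm})_{m\ne l}\in\mathbb S^{k-1}$. It
observes this noise, the order~$\prec$, and the decisions of those~$b_m$ for
which $m\prec l$. Agent~$b_l$ observes $u_z$ and~$u_{a_l}$. Their decisions
$u_{a_l}=(s_{lm})_{m\ne l}$ and $u_{b_l}=(t_{lm})_{m\ne l}$ lie
in~$\mathbb S^{k-1}$ and are given by
\[
s_{lm}=\begin{cases}\omega_{lm}&\text{if }l\prec m,\\
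t_{ml}&\text{if }m\prec l,\end{cases}
\qquad\qquad t_{lm}=\alpha_{ml}+\theta(s_{lm}-\alpha_{lm}).
\]
The model is causal: after $y$ and~$z$, the pairs $(a_l,b_l)$ play in the
order~$\prec$. The sides $\{y\}\cup W_1$ and $\{z\}\cup W_2$ are disjoint.

Suppose that $l\prec m$. Then
\begin{equation}
\label{eq:pair}
s_{lm}=\omega_{lm},\qquad
s_{ml}=t_{lm}=\alpha_{ml}+\theta(\omega_{lm}-\alpha_{lm}),\qquad t_{ml}=s_{lm},
\end{equation}
where the last equality holds because $\theta$ is an involution. So $t$ is always
the transpose of~$s$. Given~$\prec$, the pair $(s_{lm},s_{ml})$ is uniform
on~$\mathbb S^2$, because of the independent shift~$\alpha_{ml}$. Distinct pairs
$\{l,m\}$ use independent variables. The law of~$U_W$ given~$\prec$ is therefore
the same for all orders, and $U_y$ is independent of~$U_W$.

By~\eqref{eq:pair}, $l\prec m$ implies almost surely that
$s_{lm}-\alpha_{lm}\notin\mathsf C$ and $s_{ml}-\alpha_{ml}\in\mathsf C$. Hence
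$(U_z,U_W)$ determines every comparison, and so determines~$U_y$.

\step Second, we prove (ii). Give all agents of $N_1\cup N_2$ the decision
space~$\mathbb S$. Write a long cycle of~$\Gamma$ as
$a_1,b_1,a_2,b_2,c_1,\dots,c_r$, with $a_1\in N_1$ and $r\ge0$. Use the model
of~(i), with $k=2$, on $y$, $z$ and the first four agents. Each~$c_l$ observes
and copies its predecessor on the cycle, and $a_1$ uses its predecessor in place
of~$b_2$. Agents off the cycle observe nothing and play~$0$. This only adds copies
and constants to~$U_W$, so the two properties of~$U_y$ are preserved.

To obtain the remaining arrows of~$\Gamma$, add an agent~$e$ with the finite
decision space $\{0\}\cup\Gamma$, who observes nothing. Every agent of
$N_1\cup N_2$ observes~$u_e$. When $u_e=0$, its other observations and its policy
are as above. When $u_e=(c,d)\in\Gamma$, the only other observation made in
$N_1\cup N_2$ is that of $u_c$ by~$d$, and all these agents play~$0$. The model is
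causal, since $(u_e,u_y)$ selects an order of play. Let $e$ play~$0$, put it
in~$W_1$, and take $D=\{e\}$. The sides are $\{y,e\}\cup N_1$ and $\{z\}\cup N_2$.
The arrows within $N_1\cup N_2$ are exactly those of~$\Gamma$, and $y,z,e$ have no
parents. The exchange relation is therefore~$\Gamma$.
\end{proof}

\section{Discussion}

The one-rule do-calculus of~\cite{HDC} does not depend on discreteness. In a
solvable model, a dominated agent contributes a density factor and no Jacobian,
and cycles of length two between the sides are harmless even without densities.
The rule can fail only through a long cycle of agents that are not dominated,
and revealing one finite-valued variable always restores it.

Three questions remain open. Our criterion is necessary and sufficient as a
condition on the exchange relation, but the full precedence graph may force
further independences, and we do not characterize these. The upper and lower
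bounds on the conditional mutual information differ asymptotically by a factor
of two. Last, we have not treated contexts that are defined by conditioning
agents outside~$D$.

\end{document}
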